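\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\bI}{b^{\mathrm{I}}}

\title{The Price of Combining Normality and No-Arbitrage\\ in Advantage-Aligned Wagering Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The advantage-aligned wagering mechanisms (WALLA) of Luo, Pennock, and Wang pay each model for outscoring a baseline computed from the other models' reports.
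Their two variants both have a bounded deficit, but only the first is normal and only the second is free of arbitrage.
We ask what it costs to have both properties, when the designer may pay with a larger deficit or with a commission on wagers.
We obtain three answers for anonymous baselines.
(1)~Without a commission, the first variant is essentially the only normal mechanism whose deficit is sublinear in the number of agents.
(2)~For binary questions and every continuous strictly proper scoring rule, we determine the exact asymptotic tradeoff among arbitrage, commission, and deficit. It is attained by clipping the other agents' predictions to an interval before averaging their scores.
(3)~Under the Brier score with range $[0,1]$, the threshold commission for normality, no-arbitrage, and a bounded deficit is $(3-2\sqrt2)/4\approx4.3\%$ for two outcomes, and lies between $1/32$ and $1/8$ for any number of outcomes.
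Our method also applies to classical wagering mechanisms: one that is incentive-compatible, individually rational, normal, and weakly budget-balanced is exactly budget-balanced on predictions of full support.
\end{abstract}

\section{Introduction}

A wagering mechanism asks each forecaster for a prediction and a stake, and settles the stakes once the outcome is known.
Luo, Pennock, and Wang~\cite{LPW} use this format to combine the predictions of independently operated language models.
In their family of mechanisms, WALLA, an agent earns her wager times the amount by which her score exceeds a \emph{leave-one-out baseline}, less a quadratic charge on the wager.
For every choice of baseline, truthful prediction is dominant and the best wager is proportional to the positive part of the agent's expected advantage.

The choice of baseline governs two further properties.
\emph{Normality} says that an agent expects to earn less when an opponent adopts her belief.
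\emph{No-arbitrage} says that no report earns a profit under every outcome.
WALLA~I, which averages the opponents' scores, has only the first property.
WALLA~II, which scores their average prediction, has only the second.
The same division appears among classical wagering mechanisms~\cite{Lambert15,Chen14}, and in~\cite{LPW} the designer is left to pick a side.

However, WALLA gives the designer two resources that the classical axioms withhold.
First, the mechanism may run a deficit.
Second, the baseline may be raised, which amounts to a commission on each unit wagered; an agent who finds the commission too high can wager nothing.
The commission is a real cost, because a commission of $h$ silences every model whose advantage would otherwise be below $h$.
For instance, WALLA~I with the binary Brier score becomes arbitrage-free only when $h$ is a quarter of the score range.
We ask: \emph{how much deficit, or how much commission, does a normal mechanism need in order to reduce or remove arbitrage?}

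\paragraph{Our contribution.}
We attach three costs to a baseline for $M$ agents: the largest riskless advantage $a$, the commission $h$, and a deficit rate $d$ that tends to zero exactly when the worst-case deficit is $o(M)$.
Scores lie in $[0,1]$.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item \emph{Rigidity.}
If $h$ and $d$ tend to zero, a normal baseline approaches that of WALLA~I and inherits all of its arbitrage (Theorem~\ref{thm:rigid}).
This gives an axiomatic characterization of WALLA~I (Corollary~\ref{cor:unique}).
The same argument shows that a classical normal mechanism that never loses money cannot keep any (Theorem~\ref{thm:bb}).
\item \emph{The exact frontier for binary questions.}
We find all cost triples that normal baselines can approach as $M\to\infty$ (Theorem~\ref{thm:frontier}).
For the Brier score they are the solutions of
\[
\sqrt{a+h}+\sqrt{2(d+h)}\;\ge\;\tfrac12 .
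\]
In particular, a commission of $4.3\%$ yields normality, no-arbitrage, and the deficit bound of~\cite{LPW} for every $M$.
With a commission of $4.2\%$, the first two properties force a deficit linear in $M$.
\item \emph{Any number of outcomes.}
For the Brier score, the threshold commission stays between $1/32$ and $1/8$ (Theorem~\ref{thm:multi}).
The commission needed by WALLA~I tends to $1/2$ as the number of outcomes grows.
\end{enumerate}
Our lower bounds cover all deterministic anonymous baselines, with no continuity assumption.
Table~\ref{tab:compare} compares the resulting mechanisms.

\begin{table}[ht]
\centering
\caption{Baselines under the binary Brier score. Here $c_3$ is the coefficient of the quadratic charge, $b^\theta$ is the baseline of Def.~\ref{def:wins}, and $h^*=(3-2\sqrt2)/4$.}
\label{tab:compare}
\begin{tabular}{lcccc}
\toprule
Baseline & Normal & Arbitrage margin & Commission & Deficit\\
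\midrule
WALLA~I~\cite{LPW} & yes & $1/4$ & $0$ & $\le1/(4c_3)$\\
WALLA~II~\cite{LPW} & no & $0$ & $0$ & $\le1/(4c_3)$\\
WALLA~I plus $1/4$ & yes & $0$ & $0.25$ & $\le1/(4c_3)$\\
\midrule
$b^{1/8}$ & weakly & $0$ & $0$ & $\sim M/(256c_3)$\\
$b^{h^*}+h^*$, perturbed by Lemma~\ref{lem:strict} & yes & $0$ & $0.043$ & $\le1/(4c_3)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\paragraph{Wagering mechanisms.}
Lambert et al.~\cite{Lambert08,Lambert15} introduced weighted-score wagering mechanisms and characterized them by axioms that include normality and \emph{exact} budget balance.
Our rigidity results start from a one-sided budget constraint, which may even be violated by $o(M)$.
Chen et al.~\cite{Chen14} identified the arbitrage in weighted-score mechanisms and removed it, giving up normality and letting the mechanism keep a surplus.
Luo et al.~\cite{LPW} brought both constructions into the WALLA family and bounded their deficits.
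These papers are the closest to ours.
We know of no earlier bound on the cost of combining the two properties.
Other designs avoid arbitrage with only weak incentive compatibility~\cite{FPV17} or with randomized payouts~\cite{CLW19}.

\paragraph{Arbitrage under proper scoring rules.}
Forecasters who disagree can find a common report that beats their average score under every outcome~\cite{CS11}.
Neyman and Roughgarden~\cite{NR23} identify the report with the largest guaranteed gain, and Lemma~\ref{lem:margin} is a form of their max--min formula.
Their arbitrage-free contracts~\cite{NR22} address profitable deviations by coalitions, a different notion from the one studied here.

\paragraph{Tools from social choice and mechanism design.}
The endpoints of our clipping interval are generalized medians in the sense of Moulin~\cite{Moulin80}, written with the grading curves of Jennings et al.~\cite{JLPV}.
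We verify normality one threshold at a time, using Schervish's representation of scoring rules~\cite{Schervish89}.
The separability step in our lower bound (Lemma~\ref{lem:sep}) parallels the argument by which Hagerty and Rogerson~\cite{HR87} reduce dominant-strategy bilateral trade to posted prices.

\section{Preliminaries}\label{sec:prelim}

We recall the WALLA family, define the three costs, and record some elementary facts about them.

\paragraph{Scoring rules and baselines.}
Let $\Y$ be a set of $m\ge2$ outcomes.
We write $o\in\Delta(\Y)$ for the uniform distribution and $\delta_y$ for the point mass at $y$.
Throughout, $s:\Delta(\Y)\times\Y\to[0,1]$ is a continuous, strictly proper scoring rule.
A quantity that depends on the outcome is viewed as a vector $v\in\R^{\Y}$, with entries $v[y]$ and expectation $\ip qv$ under belief $q$.
Inequalities between vectors, and addition of scalars to vectors, are entrywise.
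The expected loss from reporting $p$ under belief $q$ is
\[
D(q,p):=\ip q{s(q)-s(p)} .
\]
It is strictly convex in $q$ and vanishes only at $q=p$.

\begin{example}[Brier Score]
With the constants used in the experiments of~\cite{LPW}, $s(p)[y]=1-\frac12\|p-\delta_y\|_2^2$ and $D(q,p)=\frac12\|q-p\|_2^2$.
\end{example}

Each of $M\ge3$ agents reports a prediction $p_i\in\Delta(\Y)$ and a wager $w_i>0$.
We omit agents who wager zero, since they are paid nothing and our constructions ignore them.

\begin{definition}[WALLA~\cite{LPW}]
For a constant $c_3>0$, the net payout to agent $i$ is
\[
\pi_i=w_i\bigl(s(p_i)-b_{-i}-c_3w_i\bigr)\in\R^{\Y},
\]
where the baseline $b_{-i}\in\R^{\Y}$ depends only on the reports $(p_j,w_j)_{j\ne i}$ of her opponents.
\end{definition}

All baselines in this paper are \emph{anonymous}: $b_{-i}$ is obtained by applying one symmetric function $b$ to the $M-1$ opposing reports.
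The function may change with $M$.
Let $\mu$ be the distribution of the opponents' predictions, each weighted by its share of their total wager.
A baseline is \emph{distributional} if it is a function of $\mu$ alone, the same for all $M$.
The two baselines of~\cite{LPW} are distributional:
\[
\bI(\mu)=\int s(p)\,d\mu(p),\qquad b^{\mathrm{II}}(\mu)=s\Bigl(\int p\,d\mu(p)\Bigr).
\]

\paragraph{Normality and its costs.}
Opponents affect an agent's payout only through her baseline, so normality~\cite[Def.~2.6]{LPW} takes the following form.

\begin{definition}[Normality]
A baseline is \emph{weakly normal} if, for every belief $q$, replacing one opponent's prediction by $q$ never decreases $\ip qb$.
It is \emph{normal} if $\ip qb$ strictly increases whenever the replaced prediction differs from $q$.
\end{definition}

\begin{definition}[Costs of a Baseline]
Fix $M$ and a baseline $b$. Let $a$, $h$, and $K$ be the least nonnegative numbers with the following properties.
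\begin{itemize}[leftmargin=*,itemsep=0pt]
\item \emph{Arbitrage margin:} $\min_y(s(p)-b)[y]\le a$ for every prediction $p$ and all opposing reports.
\item \emph{Commission:} $b\le s(p)+h$ whenever all opponents make the same prediction $p$.
\item \emph{Deficit:} $\sum_i\pi_i\le K$ for all reports.
\end{itemize}
The \emph{deficit rate} is $d:=2\sqrt{c_3K/M}$. We only consider baselines whose costs are finite.
\end{definition}

A riskless advantage becomes a riskless profit when the wager is small.
Hence no-arbitrage~\cite[Def.~2.7]{LPW} is equivalent to $a=0$.
Although the commission is defined at consensus, it controls a weakly normal baseline everywhere.
Moving all opponents to $q$, one at a time, gives
\begin{equation}\label{eq:cap}
\ip qb\le\ip q{s(q)}+h .
\end{equation}
The next two lemmas are proved in Appendix~\ref{apx:prelim}.

\begin{lemma}[Margin Formula]\label{lem:margin}
For every $v\in\R^\Y$, \ $\max_p\min_y\,(s(p)-v)[y]=\min_q\ip q{s(q)-v}$.
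\end{lemma}

\begin{lemma}[Deficit per Unit Wagered]\label{lem:deficit}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $\tau>d$ and every agent wagers $\tau/(2c_3)$, then $\frac1M\sum_i\bigl(s(p_i)-b_{-i}\bigr)\le\tau$ for all predictions.
\item If $\tau\ge0$ and $b\ge\bI-\tau$ for all reports, then $K\le(1+\tau\sqrt M)^2/(4c_3)$. Equivalently, $d\le\tau+M^{-1/2}$.
\end{enumerate}
\end{lemma}

\paragraph{Warm-up: weak and strict normality.}
If $b$ is normal and the opponents disagree, then~\eqref{eq:cap} is strict for every $q$.
By Lemma~\ref{lem:margin}, a normal baseline therefore cannot have $a=h=0$.
This observation gives no positive lower bound on $a+h$.
In fact, strictness can be obtained at an arbitrarily small cost.

\begin{lemma}[Making Normality Strict]\label{lem:strict}
Let $b$ be weakly normal, take values in $[0,1]$, and equal $s(p)$ when all opponents predict $p$.
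For $h\ge0$ and $0<\varepsilon<1$, the baseline $(1-\varepsilon)b+\varepsilon\bI+h+\varepsilon$ is normal and has commission $h+\varepsilon$.
Its margin and deficit are at most those of $b+h$.
\end{lemma}

\begin{proof}
Strict properness makes $\bI$ normal, so the mixture is normal.
It equals $s(p)+h+\varepsilon$ at consensus, and it is entrywise at least $b+h$.
\end{proof}

We therefore work with weak normality in both the lower bounds and the constructions.

\section{Rigidity of Normal Mechanisms}\label{sec:rigid}

This section shows that normality and a budget constraint leave almost no freedom.
We first prove that a nonnegative surplus can change only by a bounded factor when a prediction moves in the interior of the simplex.
We apply this to classical wagering mechanisms and then to WALLA.

\subsection{Differences of Proper Maps}

Call a map $u:\Delta(\Y)\to\R^\Y$ \emph{proper} if $\ip q{u(q)}\ge\ip q{u(p)}$ for all $p,q$.
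Constant maps and nonnegative combinations of proper maps are proper.
A weakly normal baseline is proper in each opponent's prediction.
It is also proper in the common prediction of any group of opponents, since we can move the members one at a time.

\begin{lemma}[Envelope Inequalities]\label{lem:env}
Let $g$ be a difference of two proper maps.
For $p,q\in\Delta(\Y)$, put $p_t=(1-t)p+tq$ and $V(t)=\ip{p_t}{g(p_t)}$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $V$ is Lipschitz on $[0,1]$, and $V'(t)=\ip{q-p}{g(p_t)}$ almost everywhere.
\item If $\ip p{g(p_t)}\le0$ for all $t$, then $V(t)/t$ is nondecreasing on $(0,1]$.
\item If $g\ge0$ everywhere, then $\bigl(\min_y q[y]\bigr)\,\|g(q)\|_1\le\|g(o)\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the usual envelope formula~\cite{Savage71}.
For a proper map $u$, the function $\ip{p_t}{u(p_t)}$ is a maximum of affine functions of $t$, and it has the subgradient $\ip{q-p}{u(p_t)}$ at every $t\in[0,1]$.
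This subgradient is nondecreasing and finite at both endpoints, so it is bounded.
Subtracting two such functions proves (i).

By (i), $tV'(t)-V(t)=-\ip p{g(p_t)}$ almost everywhere, which proves (ii).

For (iii), take $p=o$.
The entrywise inequality $q-o\le(m-1)o$ rearranges to $(1+(m-1)t)(q-o)\le(m-1)p_t$.
Pairing this with $g(p_t)\ge0$ shows that $V(t)/(1+(m-1)t)$ is nonincreasing.
Thus $\ip q{g(q)}=V(1)\le mV(0)=\|g(o)\|_1$.
\end{proof}

\subsection{Weak Budget Balance Implies Exact Budget Balance}

The first application allows arbitrary payout functions, not only those of the WALLA form.

\begin{theorem}[Normal Mechanisms Keep No Surplus]\label{thm:bb}
Fix the wagers in any wagering mechanism, and let $\pi_i(\mathbf p)\in\R^\Y$ be the net payouts at the prediction profile $\mathbf p$.
Suppose that the mechanism satisfies
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item weak incentive compatibility: $\pi_i$ is proper in $p_i$;
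\item weak normality: $-\pi_i$ is proper in $p_j$ for every $j\ne i$;
\item individual rationality: $\ip{p_i}{\pi_i(\mathbf p)}\ge0$;
\item weak budget balance: $\sum_i\pi_i(\mathbf p)\le0$.
\end{enumerate}
Then $\sum_i\pi_i(\mathbf p)=0$ under every outcome whenever all predictions have full support.
\end{theorem}

\begin{proof}
The surplus $g=-\sum_i\pi_i$ is nonnegative by (d).
By (a) and (b), it is a difference of proper maps in each prediction.
When everyone predicts $o$, (c) gives $\ip og\le0$, so $g=0$.
Now move the agents from $o$ to their predictions one at a time.
By Lemma~\ref{lem:env}(iii), $g$ remains zero after each move.
\end{proof}

If the payouts are continuous in the predictions, the conclusion extends to all profiles.
The mechanisms of Chen et al.~\cite{Chen14} remove arbitrage while keeping a surplus from disagreement.
Theorem~\ref{thm:bb} shows that every truthful, individually rational design of this kind has to give up normality.

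\subsection{Uniqueness of WALLA I}

In WALLA the budget constraint is only approximate.
It also restricts only the average of the $M$ baselines, while arbitrage depends on each baseline separately.
Normality and anonymity let us pass from the average to its terms.

\begin{theorem}[Rigidity]\label{thm:rigid}
For every integer $k\ge1$ and every $\eta>0$, there is a constant $C=C(k,\eta,m)$ with the following property.
Let $b$ be a weakly normal baseline for $M$ agents, let $\tau>d$, and let all wagers equal $\tau/(2c_3)$.
If the opponents make at most $k$ distinct predictions, all with entries at least $\eta$, then
\[
\|b-\bI\|_\infty\le C\,(h+\tau+1/M).
\]
\end{theorem}

\begin{proof}
We may assume $\eta\le1/(2m)$.
Let $\Delta_\eta$ be the set of predictions with all entries at least $\eta$.

\emph{Step 1: the average baseline.}
For a profile $\mathbf p$ of all $M$ predictions, put
\[
g(\mathbf p)=\tau+\frac1M\sum_i\bigl(b_{-i}-s(p_i)\bigr).
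\]
By Lemma~\ref{lem:deficit}(i), $g\ge0$.
It is a difference of proper maps in the common prediction of any group of agents.
When everyone predicts $o$, we have $\|g\|_1\le m(h+\tau)$.
Moving one group at a time and applying Lemma~\ref{lem:env}(iii) gives
\begin{equation}\label{eq:avg}
\|g(\mathbf p)\|_1\le m(h+\tau)\,\eta^{-(k+1)}
\end{equation}
whenever $\mathbf p$ has at most $k+1$ distinct entries, all in $\Delta_\eta$.
Let $\varepsilon$ be the right side of~\eqref{eq:avg} plus $1/M$.

\emph{Step 2: an upper bound on each baseline.}
Let $\nu$ be a list of $M-1$ predictions as in the theorem, and let $q\in\Delta_\eta$.
Complete $\nu$ to a profile $\mathbf p$ by adding an agent who predicts $q$.
Her baseline is $b(\nu)$.
Every other agent faces $\nu$ with one entry replaced by $q$.
Weak normality and~\eqref{eq:avg} give
\begin{equation}\label{eq:upper}
\ip q{b(\nu)}\le\frac1M\sum_i\ip q{b_{-i}}\le\frac1M\sum_i\ip q{s(p_i)}+\varepsilon-\frac1M\le\ip q{\bI(\nu)}+\varepsilon .
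\end{equation}

\emph{Step 3: a lower bound on each baseline.}
Keep $q\in\Delta_\eta$ arbitrary, but complete $\nu$ by repeating its most frequent entry.
At least $M/k$ agents now face exactly $\nu$.
Inequality~\eqref{eq:upper} applies to every agent's list of opponents, so the numbers $x_i=\varepsilon-\ip q{b_{-i}-\bI_{-i}}$ are nonnegative.
At equal wagers $\sum_i\bI_{-i}=\sum_is(p_i)$, so Lemma~\ref{lem:deficit}(i) bounds the average of the $x_i$ by $\varepsilon+\tau$.
The agents who face $\nu$ therefore have $x_i\le k(\varepsilon+\tau)$.
Together with~\eqref{eq:upper},
\[
\bigl|\ip q{b(\nu)-\bI(\nu)}\bigr|\le k(\varepsilon+\tau)\qquad\text{for all }q\in\Delta_\eta .
\]
Finally, $\delta_y=2\cdot\frac{\delta_y+o}2-o$, and both $\frac{\delta_y+o}2$ and $o$ lie in $\Delta_\eta$.
Hence $\|b(\nu)-\bI(\nu)\|_\infty\le3k(\varepsilon+\tau)$.
\end{proof}

Let $a^{\mathrm I}:=\sup_\mu\min_q\int D(q,p)\,d\mu(p)$.
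By Lemma~\ref{lem:margin}, this is the worst arbitrage margin of WALLA~I over all population sizes.
For the Brier score it is half the largest possible total variance of $\mu$, namely $(m-1)/(2m)$.

\begin{corollary}[Characterization of WALLA I]\label{cor:unique}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If a sequence of weakly normal baselines has $h\to0$ and $K=o(M)$ as $M\to\infty$, then $\liminf a\ge a^{\mathrm I}$.
\item If a distributional baseline is weakly normal, charges no commission, and has deficit $o(M)$, then it equals $\bI$ whenever the opponents' predictions have full support.
\end{enumerate}
\end{corollary}

\begin{proof}
In both parts $d\to0$, so we may let $\tau\to0$ in Theorem~\ref{thm:rigid}.

(i) By continuity of $s$, the supremum defining $a^{\mathrm I}$ may be restricted to $\mu$ whose atoms have full support.
Fix such a $\mu$, and approximate its weights with $M-1$ equal wagers.
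By Theorem~\ref{thm:rigid}, the resulting baselines converge to $\bI(\mu)$.
The quantity in Lemma~\ref{lem:margin} is continuous in $v$, which proves the claim.

(ii) If $\mu$ has rational weights, it is realized by equal wagers for arbitrarily large $M$, so $b(\mu)=\bI(\mu)$.
Now let the weights be arbitrary, and let $q$ have full support.
Splitting each wager in two and moving a small part to $q$ gives a nearby $\mu'$ with rational weights.
Then $\ip q{b(\mu)}\le\ip q{b(\mu')}=\ip q{\bI(\mu')}$.
Letting $\mu'\to\mu$ and varying $q$ shows that $b(\mu)\le\bI(\mu)$.

Next, fix an atom $p$ of $\mu$.
We can obtain $\mu$ from a nearby distribution with rational weights by moving mass to $p$.
In the limit, $\ip p{b(\mu)}\ge\ip p{\bI(\mu)}$.
Since $p$ has full support, $b(\mu)=\bI(\mu)$.
\end{proof}

Thus even a slight reduction of the arbitrage in WALLA~I must be paid for with a commission or with a deficit linear in $M$.
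We now determine how much must be paid.

\section{Design of Optimal Normal Baselines}\label{sec:design}

Section~\ref{sec:frontier} states the frontier for binary questions.
Sections~\ref{sec:wins} and~\ref{sec:lower} give the construction and the matching lower bound.
Section~\ref{sec:multi} turns to the Brier score with more outcomes.

\subsection{The Frontier for Binary Questions}\label{sec:frontier}

Let $\Y=\{0,1\}$, and identify a prediction with the probability it gives to outcome $1$.
The function $\sigma(t)=s(t)[1]-s(t)[0]$ is continuous and strictly increasing.
Lemma~\ref{lem:env}(i) and integration by parts give Schervish's formula~\cite{Schervish89}:
\begin{equation}\label{eq:schervish}
s(p)[y]=s(0)[y]+\int_0^p(y-t)\,d\sigma(t).
\end{equation}
In particular, $D(0,t)$ is strictly increasing in $t$ and $D(1,t)$ is strictly decreasing.
For $\beta,\gamma,\theta\ge0$, define
\[
L(\beta,\theta)=\max\{t\in[0,1]:\beta D(0,t)\le\theta\},\qquad
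R(\gamma,\theta)=\min\{t\in[0,1]:\gamma D(1,t)\le\theta\}.
\]
If a share $\beta$ of the wagers predicts $0$, then $L$ is the furthest we can shift that prediction while lowering the average score by at most $\theta$.
The point $R$ plays the same role for a share $\gamma$ that predicts $1$.
The arbitrage that survives both shifts is measured by
\begin{equation}\label{eq:psi}
\psi(\beta,\gamma,\theta)=\min_{q\in[0,1]}\Bigl[\beta D\bigl(q,\min\{q,L\}\bigr)+\gamma D\bigl(q,\max\{q,R\}\bigr)\Bigr],
\qquad
\Psi(\theta)=\sup_{0<\alpha<1}\psi(1-\alpha,\alpha,\theta).
\end{equation}
The functions $L$, $R$, and $\psi$ are continuous for $\beta,\gamma>0$ and $\theta\ge0$.

\begin{theorem}[Arbitrage--Commission--Deficit Frontier]\label{thm:frontier}
Let $m=2$ and $a,h,d\ge0$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Suppose a sequence of weakly normal baselines has margins, commissions, and deficit rates whose upper limits as $M\to\infty$ are at most $a$, $h$, and $d$. Then
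\begin{equation}\label{eq:frontier}
a+h\ge\Psi(d+h).
\end{equation}
\item If~\eqref{eq:frontier} holds, there is a weakly normal distributional baseline that, for every $M$, has margin at most $a$, commission $h$, and deficit at most $(1+d\sqrt M)^2/(4c_3)$.
It can be made normal by an arbitrarily small increase in the commission.
\end{enumerate}
\end{theorem}

\begin{corollary}[Binary Brier Score]\label{cor:brier}
For the binary Brier score, condition~\eqref{eq:frontier} reads
\[
\sqrt{a+h}+\sqrt{2(d+h)}\ge\tfrac12 .
\]
For each finite $M$, the costs of every weakly normal baseline satisfy this inequality with $\frac12\sqrt{1-2/M}$ on the right.
\end{corollary}

\begin{proof}
See Appendix~\ref{apx:brier}.
\end{proof}

Two special cases answer the question from the introduction.
\emph{First}, setting $a=d=0$ gives the threshold commission
\[
h^*=\frac{3-2\sqrt2}{4}=0.04289\ldots
\]
Any larger commission gives normality, no-arbitrage, and deficit at most $1/(4c_3)$ for all $M$.
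Any smaller one makes the deficit of a normal, arbitrage-free mechanism linear in $M$.
\emph{Second}, with no commission, the least deficit of a weakly normal baseline with margin at most $a<1/4$ is
\[
(1+o(1))\,\frac{M}{16c_3}\Bigl(\frac12-\sqrt a\Bigr)^4 .
\]
All of these mechanisms belong to the WALLA family, so they retain dominant-strategy truthfulness and advantage--wager alignment~\cite[Thms.~3.2 and~3.3]{LPW}.

\subsection{Winsorized Baselines}\label{sec:wins}

Arbitrage against $\bI$ comes from the spread of the opponents' predictions.
We reduce the spread by clipping the predictions to an interval, an operation known in statistics as Winsorizing.
The endpoints have to be chosen so that normality survives.

Fix $\theta>0$.
For $\alpha\in[0,1]$, let $\xi(\alpha)$ be the unique solution of $(1-\alpha)D(0,\xi)=\alpha D(1,\xi)$, and set
\[
\lambda(\alpha)=\min\{\xi(\alpha),L(1-\alpha,\theta)\},\qquad
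\rho(\alpha)=\max\{\xi(\alpha),R(\alpha,\theta)\}.
\]
For $\theta=0$, set $\lambda\equiv0$ and $\rho\equiv1$.
In both cases $\lambda\le\rho$ are continuous and nondecreasing, $\lambda(0)=0$, $\rho(1)=1$, and
\begin{equation}\label{eq:budget}
(1-\alpha)D(0,\lambda(\alpha))\le\theta,\qquad \alpha D(1,\rho(\alpha))\le\theta .
\end{equation}
For $0<\alpha<1$ there are two possibilities.
If $\alpha D(1,\xi(\alpha))\le\theta$, then $\lambda(\alpha)=\rho(\alpha)=\xi(\alpha)$.
Otherwise $\lambda(\alpha)=L<R=\rho(\alpha)$.

\begin{definition}[Winsorized Baseline]\label{def:wins}
Let $S(t)=\mu((t,1])$ be the share of the opposing wagers placed on predictions above $t$. Put
\[
l=\min\{t\in[0,1]:\lambda(S(t))\le t\},\qquad r=\min\{t\in[0,1]:\rho(S(t))\le t\}.
\]
Let $\tilde p$ be the point of $[l,r]$ nearest to $p$. The Winsorized baseline is $b^\theta(\mu):=\int s(\tilde p)\,d\mu(p)$.
\end{definition}

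The minima exist because $S$ is nonincreasing and right-continuous, and $l\le r$ because $\lambda\le\rho$.
Note that $b^0=\bI$.

\begin{example}[An Even Split]
Under the Brier score, let half of the opposing wagers predict $0$ and half predict $1$.
Then $\bI=1/2$ under both outcomes, while the prediction $1/2$ scores $3/4$.
With $\theta=h^*$, the opponents are clipped to $1-1/\sqrt2$ and $1/\sqrt2$.
This raises the baseline to $1/\sqrt2$, and the commission $h^*$ brings it to exactly $3/4$.
\end{example}

\begin{proposition}[Properties of Winsorized Baselines]\label{prop:wins}
The baseline $b^\theta$ is weakly normal and equals $s(p)$ when all opponents predict $p$.
It satisfies $b^\theta\ge\bI-\theta$, and its arbitrage margin is at most $\Psi(\theta)$.
\end{proposition}

\begin{proof}
\emph{Normality.}
For $t\in[0,1)$, define
\[
\phi_t(\alpha)=\begin{cases}1&\text{if }t<\lambda(\alpha),\\ \alpha&\text{if }\lambda(\alpha)\le t<\rho(\alpha),\\ 0&\text{if }\rho(\alpha)\le t.\end{cases}
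\]
This is nondecreasing in $\alpha$, with $\phi_t(0)=0$ and $\phi_t(1)=1$.
We have $t<l$ exactly when $t<\lambda(S(t))$, and $t<r$ exactly when $t<\rho(S(t))$.
Hence $\mu(\tilde p>t)=\phi_t(S(t))$, and~\eqref{eq:schervish} gives
\begin{equation}\label{eq:vote}
\ip q{b^\theta(\mu)}=\ip q{s(0)}+\int_0^1\phi_t(S(t))\,(q-t)\,d\sigma(t).
\end{equation}
Moving an opponent to $q$ weakly increases $S(t)$ for $t<q$ and weakly decreases it for $t\ge q$.
So the integrand does not decrease at any $t$.
If all opponents predict $p$, then $\phi_t(S(t))=\mathbf 1\{t<p\}$, and $b^\theta=s(p)$.

\emph{Comparison with $\bI$.}
Under outcome $0$, clipping lowers only the scores of predictions below $l$, each by at most $D(0,l)$.
Let $\alpha=\mu([l,1])$.
Then $l\le\lambda(\alpha)$: this is trivial if $l=0$, and otherwise follows by letting $t\uparrow l$ in $t<\lambda(S(t))$.
By~\eqref{eq:budget}, the average score falls by at most $(1-\alpha)D(0,l)\le\theta$.
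Under outcome $1$, take $\alpha=S(r)$.
Since $r\ge\rho(\alpha)$, the average score falls by at most $\alpha D(1,r)\le\theta$.

\emph{Arbitrage.}
Let $q(\alpha)$ be the minimizer of the strictly convex function
\[
F_\alpha(q)=(1-\alpha)D(q,\lambda(\alpha))+\alpha D(q,\rho(\alpha)).
\]
It depends continuously on $\alpha$.
We claim that $\min F_\alpha\le\Psi(\theta)$.
The minimum is zero if $\alpha\in\{0,1\}$ or $\lambda(\alpha)=\rho(\alpha)$.
Otherwise $\lambda(\alpha)=L<R=\rho(\alpha)$.
The bracket in~\eqref{eq:psi}, with $\beta=1-\alpha$ and $\gamma=\alpha$, is then decreasing on $[0,L]$, increasing on $[R,1]$, and equal to $F_\alpha$ on $[L,R]$.
This proves the claim.

Given $\mu$, the sets $\{\alpha:\mu((q(\alpha),1])>\alpha\}$ and $\{\alpha:\mu([q(\alpha),1])<\alpha\}$ are disjoint and open in $[0,1]$.
The first omits $1$ and the second omits $0$, so by connectedness some $\alpha$ lies in neither.
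Put $q=q(\alpha)$.
Then $S(t)\ge\alpha$ for $t<q$ and $S(t)\le\alpha$ for $t\ge q$.
Replacing $S(t)$ by $\alpha$ can therefore only decrease~\eqref{eq:vote}, which gives
\[
\ip q{b^\theta(\mu)}\ge(1-\alpha)\ip q{s(\lambda(\alpha))}+\alpha\ip q{s(\rho(\alpha))}.
\]
Thus $\ip q{s(q)-b^\theta(\mu)}\le F_\alpha(q)\le\Psi(\theta)$, and Lemma~\ref{lem:margin} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}(ii)]
Use the baseline $b^{d+h}+h$.
By Proposition~\ref{prop:wins}, it is weakly normal, its commission is $h$, and its margin is at most $(\Psi(d+h)-h)^+\le a$.
It is at least $\bI-d$, so Lemma~\ref{lem:deficit}(ii) bounds its deficit.
Lemma~\ref{lem:strict} gives the last assertion.
\end{proof}

\subsection{The Matching Lower Bound}\label{sec:lower}

Let $b$ be any weakly normal baseline for $M$ agents, with costs $a,h,d$.
Fix $\theta>d+h$, put $\tau=\theta-h$, and let every wager equal $\tau/(2c_3)$.
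Split the opponents into groups of sizes $j$ and $M-1-j$, where $1\le j\le M-2$, and write
\[
\beta=j/M,\qquad\gamma=(M-1-j)/M .
\]
Let $B(p,p')$ be the baseline when the first group predicts $p$ and the second predicts $p'$.

The first lemma says that the budget prevents the baseline from ignoring a dissenting group.
It holds for any number of outcomes, and it also applies to the second group with $\gamma$ in place of $\beta$.

\begin{lemma}[Influence of a Dissenting Group]\label{lem:dissent}
Suppose $x$ lies on the segment from $p$ to $q$ and $\beta D(p,x)\ge\theta$. Then
\[
\ip q{B(q,q)-B(p,q)}\ge\beta D(q,x).
\]
\end{lemma}

\begin{proof}
Write $p_t=(1-t)p+tq$ and $x=p_{t_0}$; here $t_0>0$ because $\theta>0$.
Consider the profile in which $j$ agents predict $p$ and $M-j$ predict $p_t$.
The latter agents have baseline $B(p,p_t)$.
The former face one fewer opponent at $p$, so by weak normality their expected baseline under belief $p$ is at most $\ip p{B(p,p_t)}$.
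Taking expectations under $p$ in Lemma~\ref{lem:deficit}(i), and then using $B(p_t,p_t)\le s(p_t)+h$, gives
\begin{equation}\label{eq:dissent}
\ip p{B(p,p_t)}\ge\ip p{s(p_t)}+\beta D(p,p_t)-\tau\ge\ip p{B(p_t,p_t)}+\beta D(p,p_t)-\theta .
\end{equation}
The map $g(z)=B(z,z)-B(p,z)-\beta\bigl(s(z)-s(x)\bigr)$ is a difference of proper maps.
Since $\ip p{s(z)-s(x)}=D(p,x)-D(p,z)$, inequality~\eqref{eq:dissent} gives
\[
\ip p{g(p_t)}\le\theta-\beta D(p,x)\le0 .
\]
By Lemma~\ref{lem:env}(ii), $\ip q{g(q)}\ge\ip x{g(x)}/t_0$.
Finally, $\ip x{g(x)}=\ip x{B(x,x)-B(p,x)}\ge0$ by weak normality.
So $\ip q{g(q)}\ge0$, which is the claim.
\end{proof}

For binary questions, the effects of two groups that dissent in opposite directions add exactly.

\begin{lemma}[Separability]\label{lem:sep}
If $m=2$, then for every $q\in[0,1]$,
\[
\ip q{B(q,q)-B(0,1)}=\ip q{B(q,q)-B(0,q)}+\ip q{B(q,q)-B(q,1)} .
\]
\end{lemma}

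\begin{proof}
See Appendix~\ref{apx:sep}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}(i)]
We first treat a single baseline, in the notation above.
Let $L=L(\beta,\theta)$ and $R=R(\gamma,\theta)$.
Both terms on the right in Lemma~\ref{lem:sep} are nonnegative by weak normality.
If $q>L$, then $\beta D(0,L)=\theta$, so Lemma~\ref{lem:dissent} bounds the first term below by $\beta D(q,L)$.
Likewise, if $q<R$, the second term is at least $\gamma D(q,R)$.
Hence, for every $q$,
\[
\ip q{s(q)-B(0,1)}+h\ge\ip q{B(q,q)-B(0,1)}\ge\psi(\beta,\gamma,\theta).
\]
By Lemma~\ref{lem:margin}, the costs of the baseline satisfy
\begin{equation}\label{eq:finite}
a+h\ge\psi\Bigl(\frac jM,\frac{M-1-j}M,\theta\Bigr)\qquad\text{for all }\theta>d+h\text{ and }1\le j\le M-2 .
\end{equation}
Now let $a,h,d$ be the limiting bounds in the theorem.
Fix $\alpha\in(0,1)$ and $\theta>d+h$, and apply~\eqref{eq:finite} along the sequence with $j=\lfloor(1-\alpha)M\rfloor$.
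Continuity of $\psi$ gives $a+h\ge\psi(1-\alpha,\alpha,\theta)$.
Let $\theta\downarrow d+h$ and take the supremum over $\alpha$.
\end{proof}

The lower bound allows the charge at consensus to vary with the prediction, the wagers, and the outcome, provided it never exceeds $h$.
The construction uses a flat charge, so this extra freedom does not help.

\subsection{Brier Score with Any Number of Outcomes}\label{sec:multi}

With more outcomes, we cap each coordinate of the opponents' predictions at its linear median~\cite{JLPV}.

\begin{definition}[Capped Baseline]
For each $y\in\Y$, let $S_y(t)=\mu(p[y]>t)$ and $r_y=\min\{t\in[0,1]:S_y(t)\le t\}$.
Put $\tilde p[y]=\min\{p[y],r_y\}$, without renormalizing. The capped baseline is
\[
b^{\mathrm{cap}}(\mu)[y]:=\int\Bigl(1-\tfrac12\|\tilde p-\delta_y\|_2^2\Bigr)\,d\mu(p).
\]
\end{definition}

\begin{theorem}[Bounds Independent of the Number of Outcomes]\label{thm:multi}
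Use the Brier score with any $m\ge2$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The baseline $b^{\mathrm{cap}}+1/8$ is weakly normal and arbitrage-free. It has commission $1/8$ and deficit at most $1/(4c_3)$ for every $M$.
It can be made normal by an arbitrarily small increase in the commission.
\item Every weakly normal baseline satisfies
\[
\sqrt{a+h}+\sqrt{d+h}\ge\sqrt{(M-2)/(8M)} .
\]
In particular, no-arbitrage with a fixed commission below $1/32$ forces a deficit of order $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Expanding the square, and using that $t<r_y$ exactly when $S_y(t)>t$, gives
\[
\ip q{b^{\mathrm{cap}}}=\frac12+\sum_y\int_0^1S_y(t)\,\mathbf 1\{S_y(t)>t\}\,(q[y]-t)\,dt .
\]
The function $\alpha\mapsto\alpha\mathbf 1\{\alpha>t\}$ is nondecreasing, so weak normality follows as it did from~\eqref{eq:vote}.
The baseline takes values in $[0,1]$, and it equals $s(p)$ when all opponents predict $p$.

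The definition of $r_y$ gives $S_y(r_y)\le r_y\le\mu(p[y]\ge r_y)$.
Under outcome $y$, only the cap on coordinate $y$ can lower a score. Therefore
\[
(\bI-b^{\mathrm{cap}})[y]\le\tfrac12S_y(r_y)(1-r_y)^2\le\tfrac12r_y(1-r_y)^2\le\tfrac2{27}<\tfrac18 .
\]
Lemma~\ref{lem:deficit}(ii) with $\tau=0$ now gives the deficit bound.

For no-arbitrage, let $q=\int p\,d\mu$ and $z=\int\tilde p\,d\mu$.
We have $z[y]\ge r_y^2$ and $0\le\tilde p[y]\le r_y$, so
\[
\operatorname{Var}_\mu(\tilde p[y])\le z[y]\,(r_y-z[y])\le z[y]\,r_y(1-r_y)\le z[y]/4 .
\]
Also $0\le q[y]-z[y]\le r_y(1-r_y)\le1/4$, so $(q[y]-z[y])^2\le(q[y]-z[y])/4$.
Summing the two bounds over $y$,
\[
\ip q{s(q)-b^{\mathrm{cap}}}=\frac12\int\|q-\tilde p\|_2^2\,d\mu\le\frac18\sum_yq[y]=\frac18 .
\]
By Lemma~\ref{lem:margin}, $b^{\mathrm{cap}}+1/8$ has margin zero.
Lemma~\ref{lem:strict} gives the last assertion.

(ii) Use the setting of Section~\ref{sec:lower} with $j=\lfloor(M-1)/2\rfloor$, so that $\beta,\gamma\ge\beta_0:=(M-2)/(2M)$.
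Place the two groups at distinct vertices $p,p'$ of the simplex.
Here $\sqrt D$ is a multiple of Euclidean distance, and $D(p,p')=1$.
For any $q$, one of $\sqrt{D(p,q)}$ and $\sqrt{D(p',q)}$ is therefore at least $1/2$; by symmetry, say the first.
Moving the second group to $q$ gives
\[
\ip q{s(q)-B(p,p')}+h\ge\ip q{B(q,q)-B(p,q)} .
\]
If $\theta\le\beta_0/4$, there is a point $x$ between $p$ and $q$ with $\beta D(p,x)=\theta$.
By Lemma~\ref{lem:dissent}, the right side is then at least $\beta D(q,x)\ge(\sqrt{\beta_0}/2-\sqrt\theta)^2$.
Lemma~\ref{lem:margin} gives $\sqrt{a+h}+\sqrt\theta\ge\sqrt{\beta_0}/2$, which also holds trivially if $\theta>\beta_0/4$.
Let $\theta\downarrow d+h$.
\end{proof}

On four-option questions, the threshold commission is thus at most $1/8$, whereas WALLA~I needs $3/8$.

\section{Conclusion}

Normality and no-arbitrage can be combined within the WALLA family, at a price.
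If the designer charges no commission and keeps the deficit sublinear, normality singles out WALLA~I and all of its arbitrage.
For binary questions, Winsorized baselines make the best possible use of a commission and a deficit, and under the Brier score a commission of $4.3\%$ secures both properties with the original deficit bound.

For three or more outcomes we have determined the threshold commission under the Brier score only up to a factor of four.
The exact frontier there remains open, since Lemma~\ref{lem:sep} relies on beliefs lying on a line.
Our lower bounds also do not cover baselines that are randomized or depend on the agents' identities.

\appendix

\section{Deferred Content from Sec.~\ref{sec:prelim}}\label{apx:prelim}

\subsection{Proof of the Margin Formula}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
For all $p$ and $q$, properness gives $\min_y(s(p)-v)[y]\le\ip q{s(p)-v}\le\ip q{s(q)-v}$.

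For the reverse inequality, let $x$ minimize $\ip q{s(q)-v}$, with minimum value $\kappa$.
Fix $y$, and put $x_\varepsilon=(1-\varepsilon)x+\varepsilon\delta_y$.
By the choice of $x$ and by properness,
\[
\kappa\le\ip{x_\varepsilon}{s(x_\varepsilon)-v}\le(1-\varepsilon)\kappa+\varepsilon\,(s(x_\varepsilon)-v)[y].
\]
Thus $(s(x_\varepsilon)-v)[y]\ge\kappa$.
Letting $\varepsilon\to0$ shows that $(s(x)-v)[y]\ge\kappa$ for every $y$.
\end{proof}

\subsection{Proof of the Deficit Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:deficit}]
(i) Let $w=\tau/(2c_3)$ be the common wager.
Dividing $\sum_i\pi_i\le K=Md^2/(4c_3)$ by $Mw$ gives
\[
\frac1M\sum_i\bigl(s(p_i)-b_{-i}\bigr)\le\frac K{Mw}+c_3w=\frac{d^2}{2\tau}+\frac\tau2\le\tau .
\]

(ii) We extend the calculation in~\cite[Prop.~3.14]{LPW}.
Let $W=\sum_iw_i$ and $\bar s=\sum_iw_is(p_i)/W$.
We have $s(p_i)-\bar s=(1-w_i/W)(s(p_i)-\bI_{-i})$ and $\sum_iw_i(s(p_i)-\bar s)=0$. Hence
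\[
\sum_iw_i\bigl(s(p_i)-\bI_{-i}\bigr)=\sum_i\frac{w_i^2}W\bigl(s(p_i)-\bI_{-i}\bigr)\le\frac{\|\mathbf w\|_2^2}W\le\|\mathbf w\|_2 .
\]
Since $b\ge\bI-\tau$ and $W\le\sqrt M\|\mathbf w\|_2$,
\[
\sum_i\pi_i\le(1+\tau\sqrt M)\|\mathbf w\|_2-c_3\|\mathbf w\|_2^2\le\frac{(1+\tau\sqrt M)^2}{4c_3}.\qedhere
\]
\end{proof}

\section{Deferred Content from Sec.~\ref{sec:design}}

\subsection{Proof of Separability}\label{apx:sep}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
For $u,v\in[0,1]$, define
\[
Z(u,v)=B(u,v)-B(0,v)-B(u,1)+B(0,1),\qquad\zeta(u,v)=Z(u,v)[1]-Z(u,v)[0].
\]
The lemma asserts that $\ip q{Z(q,q)}=0$.
Since $B$ is proper in each argument, $B[1]-B[0]$ is nondecreasing in each argument.
It lies between its values at $(0,0)$ and $(1,1)$, so $\zeta$ is bounded.

The map $Z$ is a difference of proper maps in each argument, and it vanishes when $u=0$ or $v=1$.
Lemma~\ref{lem:env}(i) therefore gives
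\begin{equation}\label{eq:twoenv}
\ip u{Z(u,v)}=\int_0^u\zeta(t,v)\,dt,\qquad
\ip v{Z(u,v)}=-\int_v^1\zeta(u,t)\,dt .
\end{equation}
Subtracting the first identity from the second,
\begin{equation}\label{eq:volterra}
(v-u)\,\zeta(u,v)=-\int_0^u\zeta(t,v)\,dt-\int_v^1\zeta(u,t)\,dt .
\end{equation}
Fix $\varepsilon\in(0,1)$, put $\kappa=3/\varepsilon$, and let
\[
N=\sup_{v-u\ge\varepsilon}|\zeta(u,v)|\,e^{-\kappa(u+1-v)}<\infty .
\]
If $v-u\ge\varepsilon$, both integrals in~\eqref{eq:volterra} involve only points of this same region.
Each is therefore at most $(N/\kappa)\,e^{\kappa(u+1-v)}$ in absolute value.
Hence $\varepsilon N\le2N/\kappa=2\varepsilon N/3$, so $N=0$.
As $\varepsilon$ was arbitrary, $\zeta(u,v)=0$ whenever $u<v$.
The first identity in~\eqref{eq:twoenv}, at $u=v=q$, now gives $\ip q{Z(q,q)}=0$.
\end{proof}

\subsection{Proof of the Binary Brier Frontier}\label{apx:brier}

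\begin{proof}[Proof of Corollary~\ref{cor:brier}]
Here $D(q,p)=(q-p)^2$, so~\eqref{eq:psi} becomes
\begin{equation}\label{eq:psibrier}
\psi(\beta,\gamma,\theta)=\min_{q\in[0,1]}\Bigl[\bigl((\sqrt\beta\,q-\sqrt\theta)^+\bigr)^2+\bigl((\sqrt\gamma\,(1-q)-\sqrt\theta)^+\bigr)^2\Bigr].
\end{equation}
Take $\beta=1-\alpha$ and $\gamma=\alpha$.
The minimum is $\alpha(1-\alpha)(R-L)^2$ if $L<R$, and zero otherwise.
With $z=\sqrt\alpha+\sqrt{1-\alpha}\in(1,\sqrt2]$, this says
\[
\sqrt{\psi(1-\alpha,\alpha,\theta)}=\Bigl(\frac{z^2-1}2-z\sqrt\theta\Bigr)^+ .
\]
The right side is convex in $z$ and vanishes at $z=1$, so it is largest at $z=\sqrt2$.
Thus $\sqrt{\Psi(\theta)}=(\frac12-\sqrt{2\theta})^+$, which gives the first claim.

For finite $M$, apply~\eqref{eq:finite} with $j=\lfloor(M-1)/2\rfloor$, so that $\beta,\gamma\ge\beta_0=(M-2)/(2M)$.
The right side of~\eqref{eq:psibrier} is nondecreasing in $\beta$ and $\gamma$.
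When $\beta=\gamma=\beta_0$, the bracket is convex and symmetric about $q=1/2$, so it is minimized there.
Hence
\[
\sqrt{a+h}\ge\sqrt2\,\bigl(\sqrt{\beta_0}/2-\sqrt\theta\bigr)=\tfrac12\sqrt{1-2/M}-\sqrt{2\theta}.
\]
Let $\theta\downarrow d+h$.
\end{proof}

\end{document}
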